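\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib,amssymb,amsmath,amsthm}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\Sm}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\sm}{\setminus}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Variation independence in bi-directed graph models]
{Bi-directed graph models with variation independent marginal log-linear parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We characterize the bi-directed graphs whose discrete model is given by linear
constraints in a variation independent, hierarchical and complete marginal
log-linear parameterization. They are the graphs whose complement has no induced
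house, domino, sun or cycle of length at least five. This solves a problem of
Lupparelli, Marchetti and Bergsma. If variation independence is required only of
the free parameters of the model, a larger class results: the complement must
have no induced odd hole, cap or sun. Neither answer depends on the numbers of
categories.
\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the choice of parameters for discrete models of
marginal independence described by bi-directed graphs \citep{ric,dr}.
\citet{lmb} showed that these models belong to the marginal log-linear class of
\citet{br}. Their parameterization uses the disconnected sets of the graph as
margins, and the model is obtained by setting to zero the highest order
interaction in each of them. For some graphs the parameters are variation
independent, so that any choice of their values corresponds to a distribution.
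Those authors conjectured that this cannot always be achieved. They left open the
characterization of the graphs for which some hierarchical and complete
parameterization achieves it.

Later work gave partial answers. \citet{rbn} found a sufficient condition for a
list of independencies to be expressible by zero constraints in a given sequence
of margins. \citet{er} studied one particular parameterization of acyclic
directed mixed graph models and proved that it is variation independent exactly
when no head has more than two nodes. Applied directly to a bi-directed graph,
this allows only components with at most two nodes. They also gave a graph, with
the independencies of the bi-directed 5-chain, for which no sequence of margins
works; see also \citet{evans}. The question matters in Bayesian analysis, where
\citet{ntl} confine themselves to models with an ordered decomposable sequence of
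margins in order to have a rectangular parameter space.

We solve the problem for all graphs and all sequences of margins. We do so for two
meanings of variation independence, according as it is required of the whole
parameterization or only of the parameters that the model leaves free. Along the
way we find all the sequences of margins in which a bi-directed graph model is
linear, and all the graphs for which the disconnected set parameterization itself
can be made variation independent.

Section~\ref{s.graph} fixes the terminology for graphs. Section~\ref{s.mll}
treats linear representations of the models. The main theorem is stated in
Section~\ref{s.main}, where its conditions are shown to be necessary, and
Section~\ref{s.con} constructs the parameterizations. Examples follow in
Section~\ref{s.ex} and some comments in Section~\ref{s.dis}.

\section{Bi-directed graphs and their complements}\label{s.graph}
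Let $G=(V,E)$ be a bi-directed graph, and let $F$ be its complement, regarded as
an undirected graph. A nonempty set of nodes is \emph{connected} or
\emph{disconnected} according to the subgraph of $G$ that it induces, and its
\emph{components} are those of this subgraph. Two disjoint sets are
\emph{$F$-complete} to each other if all pairs between them are edges of $F$.
Thus a set is disconnected if and only if it splits into two nonempty parts that
are $F$-complete to each other.

Each node $v$ carries a variable $X_v$ with values in $\I_v=\{1,\dots,b_v\}$,
where $b_v\ge2$, and $\I_M=\prod_{v\in M}\I_v$. All distributions are strictly
positive, and $p_L$ is the margin of $p$ on $L$. A distribution $p$ on $\I_M$ is
\emph{Markov} if $p_D=p_{C_1}\cdots p_{C_r}$ for every disconnected
$D\subseteq M$ with components $C_1,\dots,C_r$. The \emph{model} of $G$ consists
of the Markov distributions on $\I_V$. Margins of Markov distributions are
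Markov, and so are products of Markov distributions on disjoint sets.

We shall use one further example. Let $\mu=\prod_v\mu_v$ be a product
distribution, let $f_v$ have mean zero under $\mu_v$, and let $C$ be connected.
Then
\begin{equation}\label{e.pert}
p=\mu\Bigl(1+\varepsilon\prod_{v\in C}f_v\Bigr)
\end{equation}
is Markov whenever it is positive. Indeed $p_D=\mu_D$ unless $C\subseteq D$, and
in that case $C$ lies in a single component of $D$.

A \emph{hole} is a chordless cycle of length at least four, and a graph without
holes is \emph{chordal}. A \emph{cap} is a hole together with a node adjacent to
exactly two of its nodes, these being consecutive. The \emph{house} is the cap
with five nodes. The \emph{domino} is a 6-cycle with one chord joining opposite
nodes. A \emph{sun} consists of a clique $c_1,\dots,c_k$, with $k\ge3$, and
pairwise nonadjacent nodes $s_1,\dots,s_k$, among which $c_i$ is adjacent to
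$s_i$ and $s_{i+1}$ only (indices modulo $k$). A graph is \emph{HHDS-free} if it
has no induced house, hole of length at least five, domino or sun. Such a graph
has no induced odd hole or cap.

A \emph{complex} $\Delta$ is a nonempty collection of sets, called \emph{faces},
that is closed under taking subsets. We write $\Delta|_M$ for the faces contained
in $M$. The \emph{skeleton} of $\Delta$ is the graph of its two-element faces.
The complex is \emph{conformal} if every clique of the skeleton with at least two
nodes is a face, and \emph{acyclic} if in addition the skeleton is chordal.
Acyclicity passes to $\Delta|_M$. It holds if and only if $\Delta$ is generated
by the sets of a \emph{junction tree}, that is, a tree of sets in which those
containing any given node form a subtree; these sets may be taken to be the
maximal faces \citep{bfmy}.

We repeatedly use the following fact. If an edge of a chordal graph lies on a
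cycle, then it forms a triangle with some node of that cycle. To see this, take a
shortest cycle through the edge among those nodes.

\section{Marginal log-linear representations}\label{s.mll}
Let $U_L$ be the space of functions on $\I_L$ that sum to zero in each argument.
The log-linear parameters $\lambda^M_L\in U_L$ of a margin are defined by
$\log p_M=\sum_{L\subseteq M}\lambda^M_L$.

A \emph{sequence of margins} is a list $\M=(M_1,\dots,M_s)$ of nonempty sets with
$M_s=V$ and $M_j\not\subseteq M_i$ for $i<j$. Let $\Delta_j$ be the complex
generated by $M_1,\dots,M_j$, with $\Delta_0=\{\emptyset\}$, and let $t(L)$ be
the least $j$ with $L\in\Delta_j$. The hierarchical and complete parameterization
generated by $\M$ is
\[
\lambda=\bigl(\lambda_L^{M_{t(L)}}\bigr)_{\emptyset\ne L\subseteq V}
\in U=\prod_{\emptyset\ne L\subseteq V}U_L .
\]
It is a diffeomorphism from the set of distributions onto an open subset of $U$
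\citep{br}.

\begin{defn}
The sequence $\M$ \emph{represents} $G$ if the model of $G$ equals
$\{p:\lambda(p)\in U'\}$ for some affine subspace $U'$ of $U$. It is
\emph{variation independent} if the range of $\lambda$ is $U$. A representing
sequence is \emph{variation independent within the model} if the range of
$\lambda$ contains $U'$.
\end{defn}

\citet{br} characterized variation independence by ordered decomposability of the
margins, and this is the notion used by \citet{lmb}. The latter work with
baseline contrasts. This makes no difference here: the effects assigned to a
margin are closed under taking supersets within it, so the change of contrasts is
an invertible linear map of $U$.

The next lemma is the mixed parameterization of an exponential family
\citep{bn}, on which the theory of \citet{br} also rests.

\begin{lemma}\label{l.mixed}
Let $\Delta$ be a complex of subsets of $M$, let $q$ be a distribution on $\I_M$,
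and let $\theta_L\in U_L$ be given for the subsets $L\notin\Delta$ of $M$.
Exactly one distribution $p$ on $\I_M$ has $p_L=q_L$ for $L\in\Delta$ and
$\lambda^M_L(p)=\theta_L$ for $L\notin\Delta$.
\end{lemma}

A \emph{step} $(\Delta,M)$ adds to a complex $\Delta$ all subsets of $M$. The
subsets not already in $\Delta$ are \emph{new}. The step is \emph{adapted} if
every new disconnected set meets at least two components of $M$. The steps
$(\Delta_{j-1},M_j)$ of a sequence are all adapted if and only if
\begin{equation}\label{e.adapt}
t(D)<t(C)\quad\text{whenever $D\subseteq C$, $D$ is disconnected and $C$ is connected.}
\end{equation}

\begin{lemma}\label{l.step}
Let $(\Delta,M)$ be adapted, and let $p$ be a distribution on $\I_M$ with $p_L$
Markov for all $L\in\Delta|_M$. Then $p$ is Markov if and only if
$\lambda^M_D(p)=0$ for every new disconnected set $D$.
\end{lemma}
\begin{proof}
Let $C_1,\dots,C_r$ be the components of $M$ and put $\tilde p=\prod_i p_{C_i}$.
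Every disconnected subset of $C_i$ is in $\Delta$, so each $p_{C_i}$ is Markov.
Hence $p$ is Markov if and only if $p=\tilde p$.

The two distributions have the same margins on the complex generated by
$\Delta|_M$ and the $C_i$. The subsets of $M$ outside this complex are exactly
the new disconnected sets, and on these the parameters of $\tilde p$ vanish. The
uniqueness in Lemma~\ref{l.mixed} completes the proof.
\end{proof}

Let $U_G$ be the subspace of $U$ in which the coordinates indexed by disconnected
sets are zero. The following result contains both parameterizations of
\citet{lmb}. Its sufficiency part is close to the criterion of \citet{rbn}.

\begin{prop}\label{p.rep}
A sequence represents $G$ if and only if it satisfies \eqref{e.adapt}. In that
case $U'=U_G$.
\end{prop}
\begin{proof}
Under \eqref{e.adapt}, Lemma~\ref{l.step} and induction along the sequence show
that the model is $\{p:\lambda(p)\in U_G\}$. In particular this holds for the
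multivariate logistic parameters $\eta$, which are generated by all nonempty sets
in order of size.

Conversely, let $\M$ represent $G$. Write $p=u(1+h)$, where $u$ is uniform and
$h=\sum_{L\ne\emptyset}h_L$ with $h_L\in U_L$. Then
$\lambda^M_L=h_L+O(\|h\|^2)$ for every $M\supseteq L$. So
$\lambda\circ\eta^{-1}$ fixes the origin and has the identity as its differential
there. Near the origin it maps $U_G$ onto $U'$, and therefore $U'=U_G$.

Suppose that a disconnected set $D$ lies in one component $C$ of $M=M_{t(D)}$. In
\eqref{e.pert} take $\mu_v(1)=2/3$ and $f_v=1_{\{i_v=1\}}-2/3$. The unweighted
average $\bar f_v=1/b_v-2/3$ is not zero, and
\[
\lambda^M_D(p)=\varepsilon\prod_{v\in D}(f_v-\bar f_v)\prod_{v\in C\sm D}\bar f_v
+O(\varepsilon^2).
\]
For small $\varepsilon\ne0$ we get a Markov distribution with
$\lambda(p)\notin U_G$, a contradiction.
\end{proof}

We next express variation independence as an extension property. A \emph{family}
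on $\Delta$ is a collection of distributions $(q_L)_{L\in\Delta}$ that agree
under marginalization. It is Markov if all its members are. An adapted step
$(\Delta,M)$ is \emph{strong} if every family on $\Delta|_M$ consists of the
margins of some distribution on $\I_M$. It is \emph{weak} if this holds for every
Markov family. A step with $M\in\Delta$ is trivially strong and may be omitted.

An adapted step is strong if $\Delta|_M$ is generated by two sets $A,B$, or by
pairwise disjoint sets. An extension is given by $q_Aq_B/q_{A\cap B}$ in the
first case and by the product in the second, any remaining variables being
independent and uniform.

\begin{lemma}\label{l.ext}
Let $\M$ represent $G$.
\begin{itemize}
\item[(i)] If all its steps are strong, it is variation independent. If all are
weak, it is variation independent within the model.
\item[(ii)] If it is variation independent within the model, then every Markov
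family on any $\Delta_j$ consists of the margins of a Markov distribution on
$\I_V$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Given a point of $U$, we build families on $\Delta_1,\Delta_2,\dots$ with the
prescribed parameters. At step $j$, extend the family on $\Delta_{j-1}|_{M_j}$ to
$M_j$, and use Lemma~\ref{l.mixed} to give the new parameters their values. If
the point is in $U_G$, Lemma~\ref{l.step} shows that all these families are
Markov, so weak steps suffice.

(ii) Compute from the family the parameters indexed by $\Delta_j$, and set the
others to zero. By Lemma~\ref{l.step} this is a point of $U_G$, so it equals
$\lambda(p)$ for a Markov $p$. By the uniqueness in Lemma~\ref{l.mixed}, $p$
agrees with the family on $M_1,\dots,M_j$ in turn.
\end{proof}

\section{Variation independence for bi-directed graph models}\label{s.main}
\begin{thm}\label{t.main}
Let $G$ be a bi-directed graph with complement $F$, and fix any numbers of
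categories $b_v\ge2$.
\begin{itemize}
\item[(a)] $G$ is represented by a variation independent sequence of margins if
and only if $F$ is HHDS-free.
\item[(b)] $G$ is represented by a sequence that is variation independent within
the model if and only if $F$ has no induced odd hole, cap or sun.
\end{itemize}
In case {\rm(a)}, $|V|(|V|+1)/2$ margins suffice.
\end{thm}

This section proves necessity. Sufficiency is proved in Section~\ref{s.con}.

\subsection{Restrictions on the order of the margins}
Given a sequence, let $H_j$ be the graph on $V$ whose edges are those of $F$
together with the two-element faces of $\Delta_j$. The next lemma adapts the
classical parity examples of incompatible margins \citep[see][]{vor}.

\begin{lemma}\label{l.par}
Let $\M$ represent $G$ and be variation independent within the model. For every
$j$ the following hold.
\begin{itemize}
\item[(i)] A connected set with at least two nodes that is a clique of $H_j$
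belongs to $\Delta_j$.
\item[(ii)] If $W$ contains at most one edge of $F$, then $W$ induces a chordal
subgraph of $H_j$.
\end{itemize}
If $\M$ is variation independent, then moreover every $\Delta_j$ is acyclic.
\end{lemma}
\begin{proof}
Let $A_1,\dots,A_m$ be connected faces of $\Delta_j$, each with at least two
nodes, no two of which lie in a common face. We claim that their symmetric
difference is neither empty nor an edge of $F$.

Let $\sigma_v$ be $1$ at level $1$ and $-1$ at the other levels, and put
$\chi_A=\prod_{v\in A}\sigma_v$. Take a product distribution $\mu$ with
$\mu_v(1)=1/2$, signs $\epsilon_l$ with product $-1$, and $1-1/m<\rho<1$. Define
\[
q_L=\mu_L\Bigl(1+\rho\sum_{l:\,A_l\subseteq L}\epsilon_l\chi_{A_l}\Bigr),
\qquad L\in\Delta_j .
\]
The sum has at most one term, so by \eqref{e.pert} this is a Markov family.
Extend it to a Markov $p$ by Lemma~\ref{l.ext}. Under $p$ each event
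$\chi_{A_l}\ne\epsilon_l$ has probability $(1-\rho)/2<1/(2m)$, so
$\prod_l\chi_{A_l}$ has negative mean. If the symmetric difference were empty,
this mean would be $1$. If it were an edge $uv$ of $F$, the mean would be
$E\sigma_u\,E\sigma_v=0$. This proves the claim.

(i) Let $C$ be a minimal counterexample. Then $|C|\ge3$. Choose two leaves $u,v$
of a spanning tree of $C$ in $G$. The sets $C-u$ and $C-v$ are connected, hence
faces. If $uv$ is an edge of $F$, these two sets contradict the claim. Otherwise
$\{u,v\}$ is a connected face. Any two of $C-u$, $C-v$, $\{u,v\}$ have union $C$,
so these three sets contradict the claim.

(ii) Suppose that $H_j$ has a hole in $W$. Apply the claim to those edges of the
hole that are edges of $G$. No two of them lie in a common face, since that would
give a chord. Their symmetric difference is empty or an edge of $F$, a
contradiction.

Finally, a variation independent sequence satisfies the hypotheses with the
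complete graph in place of $G$. Then (i) and (ii) say that $\Delta_j$ is acyclic.
\end{proof}

\subsection{The excluded subgraphs}
\begin{proof}[Proof of necessity in Theorem~\ref{t.main}(b)]
Let $\M$ represent $G$ and be variation independent within the model.

\emph{Suns.} Suppose that $F$ has an induced sun. The set
$D_i=\{c_1,\dots,c_k,s_i,s_{i+1}\}$ is disconnected, since $c_i$ is $F$-complete
to the rest. We may assume that $j=t(D_1)$ is the largest of the $t(D_i)$. The
nodes $s_1,\dots,s_k$ form a cycle of $H_j$ and span no edge of $F$. By
Lemma~\ref{l.par}(ii), $H_j$ has a triangle $s_1s_2s_l$. So $C=D_1\cup\{s_l\}$ is
a clique of $H_j$. It is connected, because $s_1s_2s_l$ is a triangle of $G$ and
each $c_i$ has a $G$-neighbour in it. Hence $t(C)\le j=t(D_1)$, contrary to
\eqref{e.adapt}.

\emph{Odd holes and caps.} If $F$ has an induced odd hole or cap, then it has a
cycle $0,1,\dots,n-1$ of odd length $n\ge5$ with at most one chord, that chord
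being one of the pairs $e_i=\{i-1,i+1\}$. Rotate the labels so that, among the
$e_i$ that are edges of $G$, the pair $e_0$ has the largest value $j$ of $t$. All
the $e_i$ are then edges of $H_j$.

If there is a chord $e_c$, we may assume that $c$ is even, by the reflection
$i\mapsto n-i$. The chord then has an end among $3,5,\dots,n-2$. Put $a=n-1$. The
only edges of $F$ within $\{0,1\}\cup\{2,4,\dots,a\}$ are therefore $01$, $12$
and $0a$. We apply Lemma~\ref{l.par}(ii) to three cycles of $H_j$, each spanning
just one of these edges.

The cycle $1,2,4,\dots,a$ gives an even node $z$, with $2\le z<a$, adjacent in
$H_j$ to both $1$ and $a$. Let $x$ be the largest even node with $2\le x\le z$
that is adjacent to $0$ in $H_j$. It exists because $e_1=\{0,2\}$. In the cycle
$0,x,x+2,\dots,z,a$, the edge $0a$ can form a triangle only with $x$. So $xa$ is
an edge of $H_j$. If $x>2$, the cycle $0,x,x+2,\dots,z,1$ shows in the same way
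that $x1$ is an edge of $H_j$. If $x=2$, then $x1$ is an edge of $F$.

Thus $C=\{0,x,a,1\}$ is a clique of $H_j$, and it is connected by the path
$0,x,a,1$ of $G$. So $t(C)\le j$. But $D=\{0,1,a\}$ is disconnected and
$t(D)\ge t(e_0)=j$, contrary to \eqref{e.adapt}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{t.main}(a)]
By part (b), it remains to exclude a set $W$ inducing in $F$ an even hole of
length at least six or a domino. For the hole, put $e_i=\{i-1,i+1\}$ and
$D_i=e_i\cup\{i\}$. For the domino, written as the cycle $1,\dots,6$ with chord
$14$, let $e_1,\dots,e_4$ be $23,35,56,62$ and put $D_i=e_i\cup\{1,4\}$. In both
cases:
\begin{itemize}
\item the $D_i$ are distinct maximal disconnected subsets of $W$;
\item every pair in $D_i$ other than $e_i$ lies in another $D_l$;
\item $e_i$ lies on a cycle of pairs $e_l$ whose other nodes are outside $D_i$.
\end{itemize}
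We may assume that $j=t(D_1)$ is the largest of the $t(D_i)$. Maximality of $D_1$
and \eqref{e.adapt} give $M_j\cap W=D_1$. So the other $D_l$ are in
$\Delta_{j-1}$. Since $\Delta_{j-1}$ is conformal and does not contain $D_1$, it
does not contain $e_1$. Since $\Delta_j$ is acyclic, it has a face
$e_1\cup\{z\}$ with $z\in W\sm D_1$. This face must lie in $M_j$, a
contradiction.
\end{proof}

\subsection{The disconnected set parameterization}
The parameterization of \citet{lmb} uses every disconnected set as a margin,
followed if necessary by $V$. It reaches only a small part of the class in
Theorem~\ref{t.main}(a).

\begin{prop}\label{p.dis}
Some ordering of the disconnected set parameterization is variation independent
if and only if $F$ is a disjoint union of paths.
\end{prop}
\begin{proof}
Suppose that an ordering is variation independent, so that every $\Delta_j$ is
acyclic. The edges of $F$ are margins. If $F$ had a cycle, its last edge $M_j$
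would lie in a three-element face of $\Delta_j$, which is impossible. If a node
$u$ had three $F$-neighbours $a,b,c$, then the margins $uab$, $uac$, $ubc$ would
precede the margin $uabc$, contrary to conformality.

Conversely, number each path consecutively and order its disconnected sets as
$12,23,123,34,234,\dots$. At each of these steps $\Delta|_M$ is generated by at
most two sets. At the final step, a family extends to $V$ by repeated use of
$q_Aq_B/q_{A\cap B}$ along the paths. So all steps are strong.
\end{proof}

\section{Construction of the parameterizations}\label{s.con}
Call $L\subseteq W$ \emph{small in $W$} if $|L|\le1$ or $L$ is contained in a
disconnected subset of $W$. These sets form a complex $\Sm(W)$, and ``small''
alone means small in $V$. A set with at least two nodes is small in $W$ if and
only if it is disconnected or has a \emph{witness} in $W$, that is, a node
$F$-complete to it.

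We first show that $\Sm(V)$ is acyclic unless $F$ is built around a bipartite
graph in a specific way. We then use this alternative to remove nodes a few at a
time.

\subsection{The structure of the disconnected sets}
We need two results from graph theory. \citet{bdn} proved that connected
HHDS-free graphs are homogeneously orderable. They also proved that a connected
graph is homogeneously orderable if and only if its square is chordal and every
maximal clique of the square is join-split. Here the square joins nodes at
distance at most two, and a set with at least two nodes is join-split if it
divides into two nonempty parts with all edges between them present. The skeleton
of $\Sm(V)$ is the square of $F$. Applying these results to each component of $F$
therefore gives the following statement.

\begin{lemma}[\citealp{bdn}]\label{l.bdn}
If $F$ is HHDS-free, then $\Sm(V)$ is acyclic.
\end{lemma}

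An \emph{amalgam} of a graph is a partition $(W_1,W_2,K_0)$ of its nodes, with
$|W_1|,|W_2|\ge2$, together with nonempty sets $A_i\subseteq W_i$, subject to two
conditions. The edges between $W_1$ and $W_2$ are exactly all the pairs between
$A_1$ and $A_2$. The set $K_0$ is a possibly empty clique whose nodes are
adjacent to all of $A_1\cup A_2$. An amalgam with $K_0=\emptyset$ is a
\emph{split}. The next result extends a theorem of \citet{bf}.

\begin{lemma}[\citealp{cckv}]\label{l.cckv}
A connected graph with no induced cap and no amalgam is either chordal, or
consists of a 2-connected triangle-free graph and at most one further node, which
is adjacent to all the others.
\end{lemma}

Call a graph \emph{prime} if it is connected and bipartite, has at least six
nodes, and has no split. A cut node would give a split, so a prime graph is
2-connected and has minimum degree at least two. It is not complete bipartite,
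since two nodes with the same neighbours would give a split. In particular no
node is adjacent to all the others.

Even holes of length at least six and the domino are prime. Indeed, a split of a
2-connected graph has $|A_1|,|A_2|\ge2$, so it needs a 4-cycle. In the domino,
$A_1$ and $A_2$ would be the diagonals of one square, and the other square would
supply a further edge between the sides.

\begin{defn}
A \emph{frame} of $F$ consists of a prime graph $\Gamma$, a partition of $V$ into
a possibly empty set $K$ and sets $V_x$ indexed by the nodes of $\Gamma$, and
nonempty \emph{bags} $B_x\subseteq V_x$, such that
\begin{itemize}
\item[(i)] for $x\ne y$, nodes $u\in V_x$ and $v\in V_y$ are adjacent in $F$
exactly when $u\in B_x$, $v\in B_y$ and $xy$ is an edge of $\Gamma$;
\item[(ii)] $K$ is $F$-complete to $B=\bigcup_xB_x$.
\end{itemize}
We write $R_x=V_x\sm B_x$, and $N_x$ for the union of the bags of the neighbours
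of $x$.
\end{defn}

\begin{lemma}\label{l.frame}
Suppose that $F$ has no induced odd hole or cap, and that $Z$ induces a prime
subgraph of $F$. Then $F$ has a frame in which the nodes of $Z$ lie in distinct
bags.
\end{lemma}
\begin{proof}
All graph terms in this proof refer to $F$. We use induction on $|V|$. We may
assume that $F$ is connected, since other components can be put into any $R_x$.

Suppose that there is no amalgam. As $Z$ contains a hole, Lemma~\ref{l.cckv}
shows that $F$ consists of a 2-connected triangle-free graph $\Gamma$ and a set
$K$ of at most one node adjacent to all others. The set $Z$ lies in $\Gamma$.
Also $\Gamma$ is bipartite, and a split of $\Gamma$ would give an amalgam of $F$.
So we have a frame with $V_x=B_x=\{x\}$.

Now let $(W_1,W_2,K_0)$ be an amalgam. We claim that, after possibly exchanging
the sides, $Z\subseteq W_1\cup K_0\cup\{a\}$ for some $a\in A_2$. If $Z$ meets
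both $A_1$ and $A_2$, it misses $K_0$, having no triangle. Since it has no split,
it then has only one node on one of the sides, as required. Suppose instead that
$Z$ misses one of the $A_i$ but meets both $W_i$. Then $Z\cap K_0$ separates $Z$,
so it consists of exactly two adjacent nodes $k,k'$, and $Z$ misses $A_1$. By
2-connectedness there is a path from $k$ to $k'$ with nonempty interior in
$Z\cap W_1$. A shortest one forms a hole with the edge $kk'$, and any node of
$A_2$ completes a cap. This contradiction proves the claim.

By induction the subgraph on $W_1\cup K_0\cup\{a\}$ has a suitable frame. Put all
of $A_2$ in the same class ($K$, $B_x$ or $R_x$) as $a$. This preserves the frame
conditions, because these nodes have the same neighbours in $W_1\cup K_0$. The
remaining nodes, those of $W_2\sm A_2$, have neighbours only in $W_2\cup K_0$.
They can be put into $R_x$ provided that $\{a\}\cup K_0\subseteq V_x\cup K$.

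To find such an $x$, note that in the subgraph every $k\in K_0$ is adjacent to
$a$ and to all other neighbours of $a$. Suppose that $k\in K_0\cap V_y$. If
$a\in K$, then $y$ is adjacent to all other nodes of $\Gamma$. If $a\in V_x$ with
$x\ne y$, then $a\in B_x$, and $x$, $y$ and a second neighbour of $x$ form a
triangle of $\Gamma$. Both are impossible. Hence $K_0\subseteq K$ when $a\in K$,
and $K_0\subseteq V_x\cup K$ when $a\in V_x$.
\end{proof}

\begin{lemma}\label{l.loc}
In a frame, let $D$ be a disconnected set meeting $R_x$. Then at least one of the
following holds:
\begin{itemize}
\item[(i)] $K\ne\emptyset$ and $D\cup B$ is disconnected;
\item[(ii)] $D\subseteq V_x\cup N_x\cup K$, and if $D$ meets $N_x$ then
$D\cup N_x$ is disconnected.
\end{itemize}
\end{lemma}
\begin{proof}
Split $D$ into nonempty parts $D_1,D_2$, $F$-complete to each other, with $D_1$
meeting $R_x$. Then $D_2\subseteq V_x\cup K$. If $D_2\subseteq K$, we get (i).
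Otherwise $D_2$ meets $V_x$, so $D_1\subseteq V_x\cup N_x\cup K$. If $D$ meets
$N_x$, it does so in $D_1$. Then $D_2\subseteq B_x\cup K$, and this set is
$F$-complete to $N_x$.
\end{proof}

\begin{prop}\label{p.acyc}
Suppose that $F$ has no induced odd hole, cap or sun. Then $\Sm(V)$ is acyclic or
$F$ has a frame with $K=\emptyset$.
\end{prop}
\begin{proof}
Call a set a \emph{block} if it is the union of the bags in a frame of some
induced subgraph of $F$. We prove the proposition by induction on $|V|$, together
with the following assertion: there is an acyclic complex
$\Tc(V)\supseteq\Sm(V)$ whose maximal faces are small sets or blocks.

Suppose first that there is a frame with $K=\emptyset$. Each $V_x\cup N_x$ is a
proper subset of $V$. Take a junction tree of $\Tc(V_x\cup N_x)$, and in it a set
containing the disconnected set $B_x\cup N_x$. Link these sets, one for each $x$,
to a new vertex $B$. The result is a junction tree. By Lemma~\ref{l.loc} it
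covers all small sets, so it generates a suitable $\Tc(V)$.

From now on suppose that every frame has $K\ne\emptyset$. It suffices to show
that $\Sm(V)$ is acyclic.

Every block is small. To see this, choose one node from each of its bags, and
apply Lemma~\ref{l.frame} to the resulting set $Z$. Each node of the block has at
least two $F$-neighbours in $Z$, so in the new frame it lies in no $R_x$. The
block is therefore contained in the disconnected set $B\cup K$. Consequently
\begin{equation}\label{e.sand}
\Sm(W)\subseteq\Tc(W)\subseteq\Sm(V)\qquad\text{for all }W\subsetneq V .
\end{equation}

If $F$ has no prime induced subgraph, it is HHDS-free and Lemma~\ref{l.bdn}
applies. Otherwise fix a frame, and suppose that $\Sm(V)$ is not acyclic. If
$\Sm(V)$ is not conformal, let $Y$ be a minimal set that is not small and has at
least three nodes. If it is conformal, let $Y$ be a hole of its skeleton.

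For $z\notin Y$, the complexes $\Sm(V-z)$ and $\Sm(V)$ must differ on $Y$, since
otherwise \eqref{e.sand} would make $\Sm(V)|_Y$ acyclic. So some maximal small
subset $L_z$ of $Y$ is not small in $V-z$. In particular $z$ is the only witness
of $L_z$.

\emph{Case 1: $\Sm(V)$ is not conformal.} Since $B\cup K$ is small, $Y$ contains
a node $r$ of some $R_x$. Suppose that $Y$ has two nodes $y,y'$ in $B\sm B_x$.
Apply Lemma~\ref{l.loc} to a disconnected set containing $Y-y$. Alternative (i)
would make $Y$ small. So $y'\in N_x$, and $(Y-y)\cup N_x$ is small. By symmetry
$y\in N_x$, and $Y$ is small after all.

Hence $Y$ has at most one node in $B\sm B_x$, and there are two nodes
$z,z'\in B\sm(B_x\cup Y)$. Neither is $F$-adjacent to $r$, so $L_z=L_{z'}=Y-r$.
This set has two witnesses, a contradiction.

\emph{Case 2: $Y$ is a hole.} At most two nodes of $Y$ lie in the small set
$B\cup K$. So at least four bags miss $Y$, and two of these, $B_x$ and $B_{x'}$,
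have $x,x'$ nonadjacent in $\Gamma$. Choose $b\in B_x$ and $b'\in B_{x'}$, and
put $W=V_x\cup B\cup K$.

The sets $L_b$ and $L_{b'}$ are edges of the hole, and $L_b\subseteq W$. Since
$(B\cup K)-b'$ is disconnected, it does not contain $L_{b'}$. So $L_{b'}$ meets
$R_{x'}$, and $Y\not\subseteq W$. Take the maximal arc of the hole that lies in
$W$ and contains $L_b$. Each end $y$ of the arc forms a small pair with a node of
some $R_{x''}$, where $x''\ne x$. By Lemma~\ref{l.loc}, either $\{y\}\cup B$ is
small or $y\in B\cup K$. In both cases $\{y,b'\}$ is small. Thus $b'$ closes the
arc to a cycle in the skeleton of $\Sm(V)|_W$.

A subset of $W$ with a witness outside $W$ lies in $B\cup K$. Hence
$\Sm(V)|_W=\Sm(W)$, and this complex is acyclic by \eqref{e.sand}. So $L_b$ forms
a small triple with a node of the cycle. That node must be $b'$, because $Y$ has
no triangle. The triple is disconnected or has a witness, and the witness is not
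$b$, since $bb'$ is not an edge of $F$. So $L_b$ is small in $V-b$, a
contradiction.
\end{proof}

\subsection{Removable sets}
A nonempty set $P\subseteq W$ is \emph{removable from $W$} if, starting from the
complex of all subsets of $W\sm P$, one can reach the margin $W$ by weak steps
whose margins lie in $W$. It is \emph{strongly removable} if this can be done by
strong steps.

\begin{lemma}\label{l.rem}
The following hold, and they remain true for strong removability and strong
steps.
\begin{itemize}
\item[(i)] Let $P$ be removable from $W$, and let $W\subseteq W'$. Suppose that
no edge of $G$ joins $W$ to $W'\sm W$, or that every disconnected subset of $W'$
meeting $P$ lies in $W$. Then $P$ is removable from $W'$.
\item[(ii)] If $P\subseteq W\subseteq W'$ and $P$ is removable from $W'$, then it
is removable from $W$.
\item[(iii)] If every connected subset of $W$ has a set removable from it, then
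$W$ can be reached from $\{\emptyset\}$ by weak steps within $W$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Whether a step $(\Delta,M)$ is weak or strong depends on $\Delta$ only
through $\Delta|_M$. So we may start from the subsets of $W'\sm P$ and perform
the given steps. Then add $W'$. The complex at this point is generated by two
sets, $W$ and $W'\sm P$. Every new set meets both $P$ and $W'\sm W$, so either
hypothesis makes the step adapted, and hence strong.

(ii) Intersect all margins with $W$. A new disconnected subset of $M\cap W$ meets
two components of $M$, hence two components of $M\cap W$. A family on
$\Delta|_{M\cap W}$ gives one on $\Delta|_M$ when the variables outside $W$ are
made independent and uniform, and this preserves the Markov property. Extend that
family to $M$ and marginalize.

(iii) Take $P$ removable from a component of $W$. By (i) it is removable from
$W$. Reach $W\sm P$ by induction, and continue to $W$.
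\end{proof}

The form of the next statement is borrowed from the lemma of \citet{dirac} on
simplicial nodes of chordal graphs. A small set takes the place of the clique to
be avoided.

\begin{prop}\label{p.rem}
Let $G$ be connected, and suppose that $F$ has no induced odd hole, cap or sun.
For every small set $D\ne V$, some set $P$ disjoint from $D$ is removable from
$V$. If $F$ is HHDS-free, $P$ can be taken to be a single node that is strongly
removable by an increasing chain of margins containing it.
\end{prop}
\begin{proof}
We use induction on $|V|$. For $|V|=1$ take $P=V$. For $|V|\ge2$ we follow the
alternative in Proposition~\ref{p.acyc}.

\emph{Case 1: $\Sm(V)$ is acyclic.} Since $V$ is not small, a junction tree of
the maximal faces has at least two leaves. Fix a maximal face containing $D$, and
choose a leaf $M$ different from it, with neighbour $M'$. The nodes of $M\sm M'$
lie in no other maximal face. So they are outside $D$, and every disconnected set
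containing one of them lies in $M$.

Let $Q$ be a component of $M$ meeting $M\sm M'$, and put $S=Q\cap M'$. It is
enough to find $P\subseteq Q\sm S$ removable from $Q$. Lemma~\ref{l.rem}(i) then
makes it removable from $M$ and from $V$. If $S$ is small in $Q$, the induction
hypothesis gives $P$.

Otherwise $S$ is connected and $|S|\ge2$, so both $M$ and $M'$ are disconnected.
Let $Q'$ be the component of $M'$ containing $S$. The nonempty set $M'\sm Q'$ is
disjoint from $Q$. Some node $z$ of it has a $G$-neighbour in $Q$, for otherwise
$M'\cup Q$ would be a disconnected set larger than $M'$. Now $Q\cup\{z\}$ is
connected, and $S\cup\{z\}$ is a disconnected subset of it. Also $z\notin M$, so
$Q\cup\{z\}$ misses the other components of $M$ and is smaller than $V$. By
induction some $P\subseteq Q\sm S$ is removable from $Q\cup\{z\}$, and by
Lemma~\ref{l.rem}(ii) it is removable from $Q$.

If $F$ is HHDS-free, Lemma~\ref{l.bdn} lets us use this case throughout the
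induction. The argument leaves $P$ unchanged and preserves strong steps. It
changes the list of margins only by appending a superset or by intersecting with
a set containing $P$. This proves the last assertion.

\emph{Case 2: there is a frame with $K=\emptyset$ in which some nonempty $R_x$
misses $D$.} All pairs between $R_x$ and $N_x$ are edges of $G$. So these sets
lie in one component $Q$ of the proper subset $V_x\cup N_x$.

If $Q$ meets $B_x$, then $Q\sm R_x$ is disconnected, and induction gives
$P\subseteq R_x$ removable from $Q$. Otherwise $Q=R_x\cup N_x$. Then take, by
induction, $P$ removable from a component of $R_x$. By Lemma~\ref{l.rem}(i) it is
removable from $R_x$, and also from $Q$, since a subset of $Q$ meeting both $R_x$
and $N_x$ is connected.

In either situation Lemma~\ref{l.rem}(i) makes $P$ removable from $V_x\cup N_x$.
By Lemma~\ref{l.loc} this set contains every disconnected set meeting $P$, so $P$
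is removable from $V$.

\emph{Case 3: there is a frame with $K=\emptyset$ in which $D$ meets every
nonempty $R_x$.} We first choose a disconnected set $S\supseteq D\cap B$ that is
the union of the bags of a complete bipartite subgraph of $\Gamma$.

If some $R_x$ is nonempty, then $D\subseteq V_x\cup N_x$ by Lemma~\ref{l.loc}, so
all the other $R_y$ are empty. Take $S=B_x\cup N_x$. If $V=B$, then $D$ lies in a
union of two nonempty sets $D_1,D_2$ that are $F$-complete to each other. If some
bag $B_x$ meets both, take $S=B_x\cup N_x$. Otherwise take the union of the bags
meeting $D_1\cup D_2$.

Put $P=B\sm S$. This set misses $D$, and it is nonempty because $\Gamma$ is not
complete bipartite. By Lemma~\ref{l.loc}, every disconnected set meeting $P$ lies
in $B$. It therefore suffices to remove $P$ from $B$.

Let $T_1,T_2$ be the unions of the bags in the two colour classes of $\Gamma$.
The ends of an edge of $G$ between $T_1$ and $T_2$ have no common $F$-neighbour
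in $B$. Hence
\begin{equation}\label{e.cross}
\text{no disconnected subset of $B$ contains an edge of $G$ between $T_1$ and $T_2$.}
\end{equation}
Starting from the subsets of $S$, proceed in three stages.

First reach each bag contained in $P$ by weak steps within that bag. This is
possible by induction and Lemma~\ref{l.rem}(iii).

Next add $T_1$ and then $T_2$. The complex restricted to $T_i$ is generated by
disjoint sets. Every new set meets two bags of $T_i$ and so is connected. These
steps are strong.

Finally add the disconnected subsets of $B$ in order of size, and then $B$. These
steps are adapted, since all proper disconnected subsets of the margin $M$ being
added are already faces. Let $q$ be a Markov family on the faces within $M$. Each
such face $L$ lies in $T_1$, in $T_2$ or in a disconnected subset of $B$. By
\eqref{e.cross} and the Markov property, $q_L=q_{L\cap T_1}q_{L\cap T_2}$. So
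$q_{M\cap T_1}q_{M\cap T_2}$ extends the family, and the steps are weak.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{t.main}]
Both conditions on $F$ pass to induced subgraphs. Apply Proposition~\ref{p.rem},
with $D=\emptyset$, to every connected subset of $V$. Lemma~\ref{l.rem}(iii) then
gives a sequence with strong steps in case (a) and weak steps in case (b). It
represents $G$ by Proposition~\ref{p.rep}, and Lemma~\ref{l.ext}(i) gives the
required variation independence. In case (a), removing a node from a set of $k$
nodes uses a chain of at most $k$ margins, which gives the stated bound.
\end{proof}

\section{Some examples}\label{s.ex}
\begin{example}
All the excluded subgraphs have at least five nodes. So every model for at most
four variables has a variation independent representation. With five variables
there are exactly two exceptions, the 5-chain and the 5-cycle, whose complements
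are the house and the 5-cycle. For these, variation independence cannot be
obtained even within the model.
\end{example}

\begin{example}
Let $G$ consist of the triangle $235$ and the edges $12$ and $34$. Its complement
contains the triangle $145$. By Proposition~\ref{p.dis}, no disconnected set
parameterization is variation independent. However, the sequence
$(145,1245,1345,12345)$ has adapted steps, and at each of them $\Delta|_M$ is
generated by at most two sets. It is a variation independent representation.
\end{example}

\begin{example}
Let $G$ consist of the triangles $135$ and $246$ and the edges $14$, $25$, $36$.
Its complement is a 6-cycle, so no representing sequence is variation
independent. Take the margins $135$ and $246$, then the disconnected sets in
order of size, and then $V$. The last stage in the proof of
Proposition~\ref{p.rem} shows that the free parameters can take arbitrary values.
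The two classes in Theorem~\ref{t.main} are therefore different.
\end{example}

\section{Discussion}\label{s.dis}
The two parts of Theorem~\ref{t.main} serve different purposes. Part (a) answers
the question of \citet{lmb}. It is the relevant one when departures from the
model are to be described in the same coordinates, and its condition can be
tested in polynomial time \citep{np}. The sequence constructed for it adds one
variable at a time. Each parameter is then a coefficient in a multinomial
logistic regression of that variable on some of its predecessors.

Part (b) is what is needed to put independent priors of full support on the free
parameters, or to constrain them further without creating incompatible values.
The last example shows that ordered decomposability is not necessary for this.

The theorem concerns hierarchical and complete parameterizations in which the
model is given by affine constraints. For the excluded graphs it shows that
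variation independence requires leaving this class. It makes no claim about
non-hierarchical assignments of effects to margins, or about parameters that are
not log-linear.

\end{document}
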